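# Vanishing Regret in Mobile Push Advertising via an Auction Bound

Claude

*Autonomous unpublished manuscript*

We study the push-advertising problem of Wang, Truong, Zhu and Zhang. A platform with $n$ known users and $m$ messages decides adaptively whom to contact next and with which message, subject to click budgets. We prove that the optimal adaptive policy earns no more, in expectation, than a hypothetical auction in which advertisers know who would click and lower their bids until their budgets are just met. The bound has no error term, and it holds for all budgets and all click probabilities in general position.

We use it to obtain a polynomial-time algorithm whose *total* regret tends to zero. This part keeps the model's assumption that an unbudgeted default message has the lowest reward and the highest click probability. Suppose that $m$ and the rewards are fixed, that click probabilities are bounded away from one, and that every budget is at least $c$, where $c$ exceeds a suitable multiple of $\log n$. Then the regret is $O(\log^2 n/\sqrt c+1/n)$, with no distributional or nondegeneracy condition. Allowing only $K\ge\log n$ sending cycles adds $O(\log n/K)$, and a worst-case loss of order $1/K$ is unavoidable. Under big-data scaling with size parameter $t$, the regret is $O(\log^2t/t)$ with $O(\log t)$ cycles in expectation. The earlier guarantee was $O(t^{1/4}\log t)$ with two cycles.

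## 1. Introduction

A platform that advertises by push notification knows its audience in advance and controls the order in which users are contacted. Each user may receive one message, each click earns a reward, and each advertiser pays for a limited number of clicks. Wang, Truong, Zhu and Zhang, hereafter WTZZ, formulated this problem for Alibaba Group. They raised the question of finding the best adaptive sequence of users and messages. Because feedback is slow, they set that question aside and analyzed a two-cycle algorithm.

In this paper we answer their question up to an additive error that vanishes as budgets grow. The expected reward of our algorithm, summed over all users, comes within an arbitrarily small fraction of one click of the optimum.

The obstacle is to find an upper bound that is this accurate. The usual linear program is not. For instance, take two messages with rewards $1$ and $2$, give the second a budget of $n/2$ clicks, and let all click probabilities be $1/2$. The linear program has value $n$. Under any policy that contacts everyone, the total number $B$ of clicks is binomial and the reward is at most $B+\min(B,n/2)$. Its expectation is $n-\Theta(\sqrt n)$.

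We use an auction instead. Each advertiser posts one bid per click, and each user goes to the message with the largest product of bid and click probability. Advertisers know in advance which users would click on their messages. Each posts the lowest bid that fills its budget, and bids its full reward if no lower bid does.

**Example 1.** Message 1 has reward $1$ and no budget. Messages 2 and 3 each have reward $3$ and a budget of one click. Users A and B have click probabilities $(0.5,0.4,0.3)$ and $(0.9,0.5,0.2)$.

The auction always gives message 2 to B. If B would click, the second advertiser lowers its bid to $1.8$, and A gets message 3. Otherwise A gets message 2. The expected reward is $1.5+0.5\times0.9+0.5\times1.2=2.55$, while the linear program gives $2.7$. A policy that contacts B first reproduces the auction, so by Theorem 1 below it is optimal.

### 1.1. Overview of Algorithms and Contributions

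Theorem 1 shows that the expected reward of the auction lies between the optimal adaptive reward and the value of the linear program. It follows from two identities, which say that the random clearing bids give the exact marginal values of a user and of a unit of budget.

We then present the *Reserve-and-Close Algorithm*, which solves $O(\log\log n)$ linear programs and never computes the auction. Its first phase repeats the reservation step of WTZZ. With high probability, every message sent in this phase is the one that the auction would send. Its second phase fills the remaining budgets one message at a time, in an order read from two linear programs.

Theorem 2 bounds the regret for arbitrary user pools with large budgets and click probabilities bounded away from one. Theorem 3 gives a faster rate under big-data scaling. Theorem 4 shows that the dependence on the number of cycles is tight up to a logarithmic factor over a wide range.

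These guarantees are asymptotic. The constants are large polynomials in $m$, and the algorithm uses more cycles than WTZZ consider practical. We do not know whether the rates in Theorems 2 and 3 are optimal when cycles are unlimited.

## 2. Literature Review

The closest work is WTZZ. Our reservation sets and the sensitivity bound in Lemma 3(a) are adapted from their Reservation Algorithm and their Theorem 4. Shrinking a reserve to its square root in each batch also appears in Zhang et al. (2026), for top-$k$ selection.

In revenue management with exogenous arrivals, re-solving gives $o(\sqrt t)$ regret (Reiman and Wang 2008) and, with finitely many types, bounded regret (Jasin and Kumar 2012, Arlotto and Gurvich 2019, Bumpensanti and Wang 2020). With continuous valuations the regret against hindsight is logarithmic (Bray 2024). Vera, Banerjee and Gurvich (2021) decompose regret into one-step losses against a relaxed value function, and formula (5) below is of that type. These guarantees do not tend to zero.

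Our benchmark is the "fully offline" policy in online matching with stochastic rewards (Goyal and Udwani 2023). Mehta and Panigrahi (2012) introduced exponentially distributed budgets, which describe that model when all probabilities vanish; see also Huang et al. (2023). Udwani (2023) gives reductions to deterministic rewards in special cases such as product-form probabilities, and Udwani (2026) treats arbitrary probabilities. This literature concerns competitive ratios. Our proof starts from its random budgets and extracts an exact statement about non-vanishing probabilities.

The auction resembles a pacing equilibrium (Conitzer et al. 2022), with budgets applied to realized clicks. Our uniqueness argument is the standard one for substitutes (Berry, Gandhi and Haile 2013). The cells in Lemma 1 are those of a mixed subdivision (Huber and Sturmfels 1995). Like an information relaxation (Brown, Smith and Sun 2010), the auction sees the future, but it does not maximize reward in hindsight. To our knowledge, Theorem 1 is new.

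## 3. Model Formulation

**Responses.** There are $n\ge4$ users and $m\ge2$ messages. Let $X_{ik}$ be independent Bernoulli variables with known means $p_{ik}$. If user $i$ is sent message $k$, the response is $X_{ik}$. Each user receives at most one message.

**Reward and budget.** Message $k$ has reward $r_k>0$ and capacity $c_k$. It earns $r_k\min(N_k,c_k)$ from $N_k$ clicks. We have $c_1=\infty$, and the other capacities are positive integers with minimum $c_{\min}$.

**Cycles.** In a cycle, a policy sends messages to any set of uncontacted users and then observes their responses.

From Section 6 onward we use the standing assumption of WTZZ. Section 5 does not need it.

**Assumption 1.** *For all $i$ and $k$, $\;1=r_1\le r_k\le\rho$ and $p_{ik}\le p_{i1}$.*

We call $q(S)=\sum_{i\in S}p_{i1}$ the *mass* of a set $S$ of users.

**Bids.** A *bid vector* $w$ satisfies $w_1=r_1$ and $0<w_k\le r_k$. Message $k$ is *capped* if $w_k=r_k$. Let
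$$\eta_i(w)=\max_k w_kp_{ik}.$$
A maximizing message is *best* for user $i$, and $i$ is *tied* if several messages are best. The graph $G_S(w)$ has a node for each user in $S$, a node for each message, and a ground node. It joins users to their best messages, and capped messages to the ground.

**General position.** We assume that $0<p_{ik}<1$ and that every $G_S(w)$ is a forest. In particular, at most $m-1$ users are tied under any $w$.

This is only a way of breaking ties. A cycle forces one of finitely many nontrivial multiplicative relations among the $p_{ik}$, so almost every $p$ is in general position. Moving each probability by at most $\epsilon$ changes the value of every policy by at most $\epsilon n^2\max_kr_k$. Our regret bounds therefore extend to other instances, with arbitrarily small error, by running the algorithm on slightly perturbed probabilities.

## 4. Performance Measure

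Let $V^\Pi$ be the expected reward of a policy $\Pi$, and let OPT be an optimal policy with unlimited cycles. We may assume that OPT contacts every user, one at a time, and never sends an exhausted message. The *regret* of $\Pi$ is $V^{OPT}-V^\Pi$. It is not normalized by the problem size.

A *state* $(b,S)$ consists of the remaining capacities $b=(b_k)_{k\ge2}$ and the set $S$ of uncontacted users. Messages with $b_k=0$ are deleted. We write $e_k$ for a unit vector and $\mathbf 1$ for the all-ones vector.

## 5. Linear-Programming Formulation and Upper Bound on OPT

### 5.1. The linear program

For capacities $y>0$ and weights $\lambda_i>0$, $i\in S$, let
$$F(y,\lambda)=\max\Big\{\sum_{i,k}r_kp_{ik}x_{ik}:\ x\ge0,\ \ \sum_kx_{ik}=\lambda_i,\ \ \sum_ip_{ik}x_{ik}\le y_k\ \ (k\ge2)\Big\}.$$
By duality,
$$F(y,\lambda)=\min_w\Big\{\sum_{k\ge2}(r_k-w_k)y_k+\sum_i\lambda_i\eta_i(w)\Big\}.\tag{1}$$
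The minimum is over bid vectors, because a nonpositive $w_k$ can be raised without changing any $\eta_i$. A feasible $x$ and a bid vector $w$ are both optimal exactly when $x$ uses only best messages and fills every uncapped message.

With unit weights we call this program $\mathrm{LP}(y,S)$ and its value $F(y,S)$. Let $V^{LP}=F(c,[n])$.

Call $w$ a *tree vector* if $G_S(w)$ is a spanning tree, which we root at the ground. The parent of an uncapped message $k$ is then a user $i_k$. Let $Z(w)$ be the set of arrays $z$ in which each $z_i$ is a probability vector on the best messages of $i$. Let $\ell_k(z)=\sum_i\lambda_iz_{ik}p_{ik}$.

**Lemma 1.**

*(a) There are finitely many tree vectors. For every $y$, one of them is optimal in (1). For almost every $y$, it is the only optimal bid vector.*

*(b) For a tree vector $w$, the coordinates $z_{i_kk}$ with $k$ uncapped parametrize $Z(w)$. The affine map from these coordinates to the loads $\ell_k$ of the uncapped messages has determinant $\prod_k\lambda_{i_k}p_{i_kk}$.*

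*(c) The primal optimum is unique. It is affine in $y$ on the polyhedron where a given tree vector is optimal.*

### 5.2. The auction

Fix a state $(b,S)$ and an array $X$. A bid vector $w$ and an assignment $a:S\to[m]$ *clear* if the following conditions hold, where $N_k=\sum_{i:a(i)=k}X_{ik}$.

1. Message $a(i)$ is best for $i$, for every $i\in S$.
2. Every uncapped message has $N_k\ge b_k$.
3. Every message $k\ge2$ gets fewer than $b_k$ clicks from the untied users assigned to it.

Condition 3 says that any lower bid would leave the budget unfilled.

**Proposition 1.** *For every state and every $X$, exactly one pair clears. Write $W(b,S)$ for its bid vector. Then:*

*(a) $N_k\le b_k$, with equality exactly when $k$ is uncapped.*

*(b) For fixed $X$, $W(b,S)$ is coordinatewise nondecreasing in $b$.*

*(c) Message $a(i)$ is the unique best message of $i$ under $W(b,S\setminus i)$.*

By (c), a user's message does not depend on that user's own responses. Define
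$$U(b,S)=\mathbf E\Big[\sum_kr_kN_k\Big],\qquad U=U(c,[n]).$$

**Theorem 1.** *Let $p$ be in general position. For every state $(b,S)$, every $i\in S$ and every $k\ge2$ with $b_k\ge1$,*
$$U(b,S)-U(b,S\setminus i)=\mathbf E\big[\eta_i(W(b,S\setminus i))\big],\tag{2}$$
$$U(b,S)-U(b-e_k,S)=r_k-\mathbf E\big[W_k(b,S)\big].\tag{3}$$
*Consequently,*
$$V^{OPT}\le U\le V^{LP}.\tag{4}$$
*Moreover, let $\Pi$ contact every user, one at a time, and never send an exhausted message. If it sends $k_s$ to $i_s$ in state $(b^s,S^s)$ at step $s$, then*
$$U-V^\Pi=\mathbf E\sum_{s=1}^n\Big[\max_kp_{i_sk}W^s_k-p_{i_sk_s}W^s_{k_s}\Big],\qquad W^s=W(b^s,S^s\setminus i_s).\tag{5}$$

The proof replaces each capacity $b_k$ in the linear program by a Gamma variable of shape $b_k$. For that program, the analogues of (2) and (3) are ordinary sensitivity formulas. Its expected value turns out to be an entire function of the user weights $\lambda$, and $U(b,S)$ is the sum of its square-free Taylor coefficients in the variables of $S$. Extracting coefficients is linear, so the identities carry over exactly.

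## 6. The Reserve-and-Close Algorithm

Set
$$\Lambda=m+4\log n,\qquad\Delta=\lceil36m^3\rho\Lambda\rceil,\qquad Q^*=\frac{\Delta^2}{4\Lambda},\qquad\kappa=\lceil\log_2\log_2n\rceil.$$
For fixed $m$ and $\rho$, both $\Delta$ and $Q^*$ are $O(\log n)$. We assume that $c_{\min}\ge8\Delta$. The algorithm, denoted RC, has a parameter $\theta\ge0$ that controls the number of cycles.

**Reservation phase.** While the state $(b,S)$ has $q(S)>Q^*$:

1. Solve $\mathrm{LP}(b,S)$, and let $B_j=\{i:x_{ij}=1\}$. Set $D=8m\sqrt{\Lambda q(S)}$.
2. For each $j\ne k$, list $B_j$ in decreasing order of $p_{ik}/p_{ij}$. Let $R^{jk}$ be the shortest prefix of mass greater than $\rho D$, or all of $B_j$ if there is none.
3. In one cycle, send each message $j$ to the users in $B_j\setminus\bigcup_kR^{jk}$. Update the state.
4. If some $b_k\le4\Delta$, *abort*: send message 1 to all remaining users and stop.

**Closing phase.** Let $(b,S)$ be the state reached.

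5. Find optimal bid vectors $v^+$ and $v^-$ for $\mathrm{LP}(b+2\Delta\mathbf1,S)$ and $\mathrm{LP}(b-2\Delta\mathbf1,S)$. Let $j^\pm(i)$ be the lowest-numbered best message of $i$ under $v^\pm$.
6. Take the messages in decreasing order of $v^+_k/v^-_k$. At the turn of message $k$:
   - (a) In one cycle, send $k$ to all uncontacted users with $j^-(i)=k$.
   - (b) While $k$ has capacity left, send it to the users with $j^+(i)=k\ne j^-(i)$, one group per cycle, until they run out. Each group starts with one user and is extended for as long as its total probability $\sum_ip_{ik}$ stays at most $\theta$.

## 7. Overview of Analysis of the Reserve-and-Close Algorithm

We run RC and three auctions on the same array $X$. The auctions have capacities $c$ and $c\pm4\Delta\mathbf1$. Let
$$W^\pm=W(c\pm4\Delta\mathbf1,[n]).$$

Section 8 shows that, on an event $\mathcal G$ of high probability, the reservation phase agrees with all three auctions. Section 9 bounds the loss in the closing phase by the spread between $v^+$ and $v^-$. Together they give
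$$U-V^{RC}\le5\Delta\,\mathbf E\big[\|W^+-W^-\|_1\mathbf 1_{\mathcal G}\big]+m\rho\theta+\frac{3\rho}n.\tag{6}$$
Sections 10 and 11 then show that changing the capacities by $O(\Delta)$ barely changes the bids on average.

## 8. Analysis of the Reservation Phase

For an assignment $a$, let $\delta_k=\sum_{i:a(i)=k}(X_{ik}-p_{ik})$ be its noise. Although the auction sees $X$, its noise concentrates like that of a fixed assignment.

**Lemma 2.** *Let $Q\ge\max(q(S),\Lambda)$. For the auction at $(b,S)$, and also for any fixed assignment of $S$,*
$$P\big(\|\delta\|_1>2\sqrt{\Lambda Q}\big)\le n^{-4}.$$
*Moreover, if $\delta$ is the auction's noise and $y_k=b_k-\delta_k$, then $y>0$ and $W(b,S)$ is optimal for $\mathrm{LP}(y,S)$.*

**Lemma 3.** *Let $(x,w)$ and $(x',w')$ be optimal for $\mathrm{LP}(y,S)$ and $\mathrm{LP}(y',S)$.*

*(a) For every $j$, $\ \sum_ip_{i1}(x_{ij}-x'_{ij})^+\le\rho\|y-y'\|_1$.*

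*(b) If $y_k<y'_k$ for all $k\ge2$, then $w\le w'$.*

**Lemma 4.** *Suppose that Step 3 sends $j$ to $i$ in state $(b,S)$. Let $w'$ be optimal for $\mathrm{LP}(y',S)$, where $y'>0$ and $\|y'-b\|_1\le D$. Then $j$ is the unique best message of $i$ under $w'$.*

*Proof.* Suppose that some $k\ne j$ is best for $i$. Since $i\notin R^{jk}$, that set has mass greater than $\rho D$. By Lemma 3(a), some $h\in R^{jk}$ has $x'_{hj}>0$, so $j$ is best for $h$. Hence
$$\frac{p_{hk}}{p_{hj}}\le\frac{w'_j}{w'_k}\le\frac{p_{ik}}{p_{ij}}\le\frac{p_{hk}}{p_{hj}}.$$
Equality holds throughout, so both messages are best for both users. This is a cycle in $G_S(w')$, contrary to general position. ∎

**Proposition 2.** *There are at most $\kappa$ reservation cycles. There is an event $\mathcal G$ with $P(\mathcal G)\ge1-n^{-2}$ on which:*

*(a) RC does not abort.*

*(b) Each message sent in the reservation phase is its recipient's unique best message in all three auctions.*

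*(c) The three auctions, restricted to the users in the closing state $(b,S)$, are the auctions at $(b,S)$ and $(b\pm4\Delta\mathbf1,S)$.*

*(d) $W^-\le v^-\le v^+\le W^+$.*

## 9. Analysis of the Closing Phase

The order in Step 6 ensures that message $j^+(i)$ has its turn no later than $j^-(i)$. A message can therefore draw on all the users it holds under $v^+$, which are enough to fill it if it is uncapped. It is obliged to take only users it holds under $v^-$, which are too few to overfill it.

**Lemma 5.** *Given the history up to the closing state $(b,S)$, the expected reward of the closing phase is at least*
$$F(b,S)-5\Delta\|v^+-v^-\|_1-m\rho\theta-4\rho n^{-3}.$$
*If $\theta>0$, the phase takes at most $2m+2Q^*/\theta$ cycles.*

*Proof of (6).* Let $R$ be the reward of the reservation phase. Let $A$ be the reward of the auction at the closing state, with $A=0$ after an abort. On $\mathcal G$, the auction at $(c,[n])$ earns exactly $R+A$, and it never earns more than $\rho n$. Thus
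$$U\le\mathbf E[R+A]+\rho/n.$$

Given the history, the rows of $X$ belonging to uncontacted users retain their original law. By (4), applied to the closing state, the conditional mean of $A$ is at most $F(b,S)$.

Let $\mathcal L$ be $F(b,S)$ minus the conditional expected reward of the closing phase, with $\mathcal L=0$ after an abort. Then $U-V^{RC}\le\mathbf E[\mathcal L]+\rho/n$. On $\mathcal G$, bound $\mathcal L$ by Lemma 5 and Proposition 2(d). Off $\mathcal G$, use $\mathcal L\le\rho n$. ∎

## 10. Regret of the Reserve-and-Close Algorithm

With large budgets, the randomness of the clicks smooths the bids, whatever the user pool.

**Lemma 6.** *If all $p_{ik}\le\bar p<1$, then for every state and every $l\ge2$ with $b_l\ge 1$,*
$$\mathbf E\|W(b+e_l,S)-W(b,S)\|_1\le m\rho\sqrt{\frac2{(1-\bar p)b_l}}.$$

**Theorem 2.** *Suppose that Assumption 1 and general position hold, that all $p_{ik}\le\bar p<1$, and that $c_{\min}\ge8\Delta$. Then*
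$$V^{OPT}-V^{RC}\le U-V^{RC}\le\frac{80m^2\rho\Delta^2}{\sqrt{(1-\bar p)c_{\min}}}+m\rho\theta+\frac{3\rho}n.$$
*RC solves at most $\kappa+2$ linear programs. For $\theta>0$ it uses at most $\kappa+2m+2Q^*/\theta$ cycles.*

*Proof.* Pass from $c-4\Delta\mathbf1$ to $c+4\Delta\mathbf1$ in $8\Delta(m-1)$ unit steps. Every capacity along the way is at least $c_{\min}/2$. Lemma 6 gives
$$\mathbf E\|W^+-W^-\|_1\le\frac{16m^2\rho\Delta}{\sqrt{(1-\bar p)c_{\min}}}.$$
Substitute this in (6). The counts follow from Proposition 2 and Lemma 5. ∎

For fixed $m$, $\rho$ and $\bar p$, the regret tends to zero as $n\to\infty$ whenever $c_{\min}/\log^4n\to\infty$ and $\theta\to0$. In the same regime $V^{OPT}=U-o(1)$, so the auction also determines the optimal value.

## 11. Big-Data Scaling

In the scaling of WTZZ, $m$ and the rewards are fixed, $n=t\bar n$ and $c_k=t\bar c_k$. The profiles $p_i$ are drawn independently from a density on
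$$\{p\in[0,\bar p]^m:p_1\ge p_k\text{ for all }k\}$$
that is bounded above and bounded away from zero. Here $\bar p=1$ is allowed. General position holds almost surely.

**Theorem 3.** *Under big-data scaling and Assumption 1, for almost every sequence of user pools, RC with $\theta=0$ has regret $O(\log^2t/t)$ and uses $O(\log t)$ cycles in expectation.*

The reason for the faster rate is that any appreciable change in a bid would move more users than remain in the closing phase.

## 12. Regret with a Limited Number of Cycles

Given $K\ge2\kappa+4m$ cycles, take $\theta=4Q^*/K$. For fixed $m$ and $\rho$, the term $m\rho\theta$ in Theorem 2 is then $O(\log n/K)$. The next result shows that a term of order $1/K$ is necessary.

**Theorem 4.** *Let $K$ and $c$ be positive integers. Take $m=2$, $r=(1,2)$, $c_2=c$ and $n=4c(K+1)$, and let every click probability be $1/(2K+2)$. Every policy with at most $K$ cycles has regret at least*
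$$\frac1{11(K+1)}-ce^{-c/4}.$$

For $\log c\le K\le\sqrt c/\log c$ and large $c$, the upper and lower bounds on these instances differ by a factor of $O(\log c)$.

## References

Arlotto, A., I. Gurvich. 2019. Uniformly bounded regret in the multisecretary problem. *Stochastic Systems* **9**(3) 231–260.

Berry, S., A. Gandhi, P. Haile. 2013. Connected substitutes and invertibility of demand. *Econometrica* **81**(5) 2087–2111.

Bray, R. L. 2024. Logarithmic regret in multisecretary and online linear programs with continuous valuations. Manuscript, Northwestern University.

Brown, D. B., J. E. Smith, P. Sun. 2010. Information relaxations and duality in stochastic dynamic programs. *Operations Research* **58**(4) 785–801.

Bumpensanti, P., H. Wang. 2020. A re-solving heuristic with uniformly bounded loss for network revenue management. *Management Science* **66**(7) 2993–3009.

Conitzer, V., C. Kroer, D. Panigrahi, O. Schrijvers, N. E. Stier-Moses, E. Sodomka, C. A. Wilkens. 2022. Pacing equilibrium in first price auction markets. *Management Science* **68**(12).

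Goyal, V., R. Udwani. 2023. Online matching with stochastic rewards: Optimal competitive ratio via path-based formulation. *Operations Research* **71**(2). arXiv:1905.12778.

Huang, Z., H. Jiang, A. Shen, J. Song, Z. Wu, Q. Zhang. 2023. Online matching with stochastic rewards: Advanced analyses using configuration linear programs. arXiv:2309.10289.

Huber, B., B. Sturmfels. 1995. A polyhedral method for solving sparse polynomial systems. *Mathematics of Computation* **64** 1541–1555.

Jasin, S., S. Kumar. 2012. A re-solving heuristic with bounded revenue loss for network revenue management with customer choice. *Mathematics of Operations Research* **37**(2) 313–345.

Mehta, A., D. Panigrahi. 2012. Online matching with stochastic rewards. *Proceedings of FOCS 2012*.

Reiman, M. I., Q. Wang. 2008. An asymptotically optimal policy for a quantity-based network revenue management problem. *Mathematics of Operations Research* **33**(2) 257–282.

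Udwani, R. 2023. When stochastic rewards reduce to deterministic rewards in online bipartite matching. arXiv:2308.09767.

Udwani, R. 2026. Online matching with arbitrary stochastic rewards. arXiv:2611.03598.

Vera, A., S. Banerjee, I. Gurvich. 2021. Online allocation and pricing: Constant regret via Bellman inequalities. *Operations Research* **69**(3). arXiv:1906.06361.

Wang, X., V.-A. Truong, S. Zhu, Q. Zhang. Dynamic optimization of mobile push advertising campaigns. Manuscript submitted to *Management Science*.

Zhang, X., J. Li, Y. Li, Y. Liu, Z. Ma, T. Huo, S. Song. 2026. The price of batching in top-$k$ selection. arXiv:2612.48209.

## 13. Appendix

### Proof of Lemma 1

(a) A spanning tree determines $w$, starting from the capped messages. Hence there are finitely many tree vectors.

Let $w$ be optimal, and suppose that a component of $G_S(w)$ misses the ground. Multiply the bids in that component by a common factor. The objective (1) is affine in this factor near $1$, so by optimality its slope is zero. Raise the factor until a new edge appears, which happens at the latest when a bid reaches its cap. No edge is lost and the objective is unchanged. Repeating this gives an optimal tree vector.

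For every optimal $w$, the vector $(r_k-w_k)_{k\ge2}$ is a supergradient of the concave function $F(\cdot,\lambda)$. It is therefore unique for almost every $y$.

(b) Each user $i$ has one parent message, and the children of $i$ are the uncapped messages $k$ with $i_k=i$. The fractions sent to the children determine the fraction sent to the parent. For uncapped $k$, the load $\ell_k$ depends on $z_{i_kk}$ with coefficient $\lambda_{i_k}p_{i_kk}$, and otherwise only on the coordinates of descendants of $k$. The map is therefore triangular with the stated determinant.

(c) If a tree vector $w$ is optimal, every primal optimum has the form $x_{ik}=\lambda_iz_{ik}$, where $z\in Z(w)$ and $\ell_k(z)=y_k$ for all uncapped $k$. By (b), these equations determine $z$ as an affine function of $y$. ∎

### Proof of Proposition 1 and Theorem 1

**Step 1: The shape of a clearing pair.** Call $w$ *simple for $S$* if $G_S(w)$ is a spanning tree in which every user has degree at most two. Let $S_k(w)$ be the set of untied users in $S$ whose best message is $k$, and let $Y_k=\sum_{i\in S_k(w)}X_{ik}$.

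Suppose that $(w,a)$ clears. By Conditions 2 and 3, each uncapped message is assigned a tied user who clicks on it. These users are distinct. Each capped message has an edge to the ground, so $G_S(w)$ has at least $|S|+m$ edges.

The graph is a forest on $|S|+m+1$ nodes, so it has exactly that many edges. Thus $w$ is simple, and there are no other tied users.

From an uncapped message $k$, walk to its tied user, then to that user's other best message, and continue in this way. The walk never backtracks, because the tied users are distinct. It must therefore reach a capped message, which shows that the tied user assigned to $k$ is $i_k$.

It follows that $w$ determines $a$. Moreover, a simple $w$ clears if and only if

- $X_{i_kk}=1$ and $Y_k=b_k-1$ for every uncapped $k$, and
- $Y_k<b_k$ for every capped $k\ge2$.

This proves Proposition 1(a). The event involves only the entries $X_{i,a(i)}$, and its probability is
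$$\mu_S(w)=\prod_{k\text{ uncapped}}p_{i_kk}\,P(Y_k=b_k-1)\prod_{k\ge2\text{ capped}}P(Y_k<b_k).\tag{7}$$

**Step 2: Comparison.** Let $w$ and $w'$ be simple for $S$, with $w'\not\le w$. We claim that some message $k$, uncapped under $w$, satisfies
$$S_k(w)\cup\{i_k(w)\}\subseteq S_k(w').\tag{8}$$

Let $A$ be the set of messages maximizing $w'_k/w_k$. The maximum exceeds $1$, so all of them are uncapped under $w$. Choose $k\in A$ nearest to the ground in $G_S(w)$. The other best message of $i_k(w)$ then lies outside $A$. In passing from $w$ to $w'$, no bid grows by a larger factor than that of $k$, and bids outside $A$ grow by a strictly smaller factor. This proves (8).

Now suppose that $w$ and $w'$ clear for capacities $b$ and $b'$, on arrays that agree in the column $k$ given by (8). Conditions 2 and 3 and (8) give $b_k\le b'_k-1$. Hence, on a common array, $b'\le b$ implies $w'\le w$. This proves that at most one pair clears, and it proves Proposition 1(b) once existence is known.

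**Step 3: Random capacities.** Give all $n$ users weights $\lambda_i>0$. Let $\Gamma_k$ be independent Gamma variables with shape $b_k$ and scale $1$. Let $\omega$ and $x_{ik}=\lambda_iz_{ik}$ be the almost surely unique optimal solutions of the program with capacities $\Gamma$. Set
$$H_b(\lambda)=\mathbf E[F(\Gamma,\lambda)].$$

Write $\pi_j(\ell)=e^{-\ell}\ell^j/j!$. Then $\Gamma_k$ has density $\pi_{b_k-1}$ and tail function $\sum_{j<b_k}\pi_j$. For a tree vector $w$, let $\psi_k$ be this density if $k$ is uncapped and this tail if $k$ is capped.

The vector $w$ is optimal exactly when some $z\in Z(w)$ has $\ell_k(z)=\Gamma_k$ for uncapped $k$ and $\ell_k(z)\le\Gamma_k$ for capped $k\ge2$. Changing variables by Lemma 1(b) gives, for any affine function $\phi$,
$$\mathbf E\big[\phi(z)\mathbf 1\{\omega=w\}\big]=\prod_{k\text{ uncapped}}\lambda_{i_k}p_{i_kk}\int_{Z(w)}\phi(z)\prod_{k\ge2}\psi_k(\ell_k(z))\,dz.\tag{9}$$
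The integral is in the coordinates $z_{i_kk}$. The set $Z(w)$ is compact and does not depend on $\lambda$, so the right side is an entire function of $\lambda$. We identify these expectations with their entire extensions.

**Step 4: Extracting coefficients.** For an entire function $f$, define
$$\mathcal D_Sf=\prod_{i\in S}\Big(1+\frac\partial{\partial\lambda_i}\Big)f\,\Big|_{\lambda=0}.$$
This operator has three properties.

- (i) For $i\in S$, $\ \mathcal D_Sf=\mathcal D_{S\setminus i}f+\mathcal D_{S\setminus i}(\partial f/\partial\lambda_i)$.
- (ii) $\mathcal D_S(\lambda_if)$ equals $\mathcal D_{S\setminus i}f$ if $i\in S$, and $0$ otherwise.
- (iii) Let sets $T_k$ partition $T$, and let $P_k$ be independent Poisson variables with means $\sum_{i\in T_k}\lambda_ip_{ik}$. For bounded $g$, $\ \mathcal D_T\mathbf E[g(P)]=\mathbf E\big[g\big((\sum_{i\in T_k}X_{ik})_k\big)\big]$.

The first two are immediate. For the third, let $i\in T_k$. Applying $1+\partial/\partial\lambda_i$ replaces $g(\cdot)$ by $(1-p_{ik})g(\cdot)+p_{ik}g(\cdot+e_k)$. At $\lambda=0$ the Poisson variables vanish.

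Apply $\mathcal D_S$ to (9) with $\phi=1$. By (ii), the result is zero unless the $i_k$ are distinct members of $S$. This happens exactly when $w$ is simple for $S$. Every vector simple for $S$ does occur among the tree vectors for all $n$ users, because general position makes the other users leaves.

For such a $w$, the domain of integration is a unit cube. Property (ii) removes the factors $\lambda_{i_k}$ and sets those weights to zero in the integrand, along with the weights outside $S$. The integrand then no longer depends on $z$, and (iii) turns the expression into (7). Therefore
$$\sum_{w\text{ simple for }S}\mu_S(w)=\mathcal D_S\sum_wP(\omega=w)=\mathcal D_S1=1.$$

The clearing events are disjoint by Step 2, and every array has positive probability. Hence some pair clears for every array. We have also shown that, for every function $h$,
$$\mathcal D_S\,\mathbf E[h(\omega)]=\mathbf E[h(W(b,S))].\tag{10}$$

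**Step 5: Proposition 1(c).** Let $w=W(b,S\setminus i)$. Since $G_{S\setminus i}(w)$ is connected, general position gives $i$ a unique best message $k$.

If $X_{ik}=0$, adding $i$ to message $k$ preserves the clearing conditions, so $a(i)=k$. Suppose instead that $X_{ik}=1$ and $a(i)\ne k$. The same pair would still clear after resetting $X_{ik}$ to $0$, which contradicts the first case.

Thus $a(i)$ is independent of row $i$ of $X$, and
$$U(b,S)=\sum_{i\in S}\sum_kr_kp_{ik}P(a(i)=k),\qquad\sum_{i\in S}p_{ik}P(a(i)=k)=\mathbf E[N_k]\le b_k.\tag{11}$$
The numbers $P(a(i)=k)$ are therefore feasible for $\mathrm{LP}(b,S)$, and $U(b,S)\le F(b,S)$.

**Step 6: The two identities.** We have $H_b=\sum_i\lambda_i\mathbf E[\sum_kr_kp_{ik}z_{ik}]$, which is entire by (9). By (ii),
$$\mathcal D_SH_b=\sum_{i\in S}\mathcal D_{S\setminus i}\,\mathbf E\Big[\sum_kr_kp_{ik}z_{ik}\Big].$$
In the $i$th term, only vectors simple for $S\setminus i$ contribute. Under each of them user $i$ is untied, so $z_i$ is the indicator of that user's best message. Steps 4 and 5 and (11) now give
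$$\mathcal D_SH_b=U(b,S).$$

By (1) and Lemma 1(a), $F$ is a minimum of finitely many linear functions, with an almost surely unique minimizer at $\Gamma$. Hence $\partial H_b/\partial\lambda_i=\mathbf E[\eta_i(\omega)]$. Property (i) and (10) give (2).

Next, let $\Gamma^{(j)}$ be a Gamma variable of shape $j$, with $\Gamma^{(0)}=0$. For a Lipschitz function $f$, subtracting tail functions gives
$$\mathbf Ef(\Gamma^{(j)})-\mathbf Ef(\Gamma^{(j-1)})=\int_0^\infty f'(y)\pi_{j-1}(y)\,dy=\mathbf Ef'(\Gamma^{(j)}).$$
Apply this to $F$ as a function of $y_k$, noting that $y_k=0$ deletes message $k$. We obtain $H_b-H_{b-e_k}=\mathbf E[r_k-\omega_k]$. Applying $\mathcal D_S$ and (10) gives (3).

**Step 7: Policies.** Suppose that $k$ is sent to $i$ in state $(b,S)$, and write $W=W(b,S\setminus i)$. By (3), the expected reward plus the expected value of $U$ at the next state is
$$p_{ik}\big[r_k+U(b-e_k,S\setminus i)\big]+(1-p_{ik})U(b,S\setminus i)=U(b,S\setminus i)+p_{ik}\mathbf E[W_k].$$
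This also holds for $k=1$, reading $b-e_1$ as $b$. By (2), it falls short of $U(b,S)$ by exactly
$$\mathbf E[\eta_i(W)-p_{ik}W_k]\ge0.$$
Given the history, the rows of uncontacted users retain their original law. Summing over the steps and using $U(b,\emptyset)=0$ gives (5). Taking $\Pi=OPT$ completes (4). ∎

### Proof of Lemma 2

Fix signs $\epsilon_k\in\{-1,1\}$ and $s\in[0,1]$, and let $M_{ik}=1-p_{ik}+p_{ik}e^{s\epsilon_k}$. Let $\tilde P$ be the law under which the $X_{ik}$ are independent with means $p_{ik}e^{s\epsilon_k}/M_{ik}$. The auction is still defined using $p$.

The events $\{W=w\}$ partition the arrays, and each involves only the entries $X_{i,a(i)}$ of its own assignment. Hence
$$\mathbf E\prod_{i\in S}\frac{\exp(s\epsilon_{a(i)}X_{i,a(i)})}{M_{i,a(i)}}=\sum_w\tilde P(W=w)=1.$$
The same identity holds for a fixed assignment.

Since $\log M_{ik}\le p_{ik}(s\epsilon_k+s^2)$ and $\sum_ip_{i,a(i)}\le Q$, we get $\mathbf E\exp(s\,\epsilon\cdot\delta)\le e^{s^2Q}$. Take $s=\sqrt{\Lambda/Q}$. Markov's inequality and a union bound over the signs bound the probability in the lemma by $2^me^{-\Lambda}\le n^{-4}$.

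For the last claim, write
$$y_k=\sum_{i:a(i)=k}p_{ik}+(b_k-N_k).$$
By Proposition 1(a), $y>0$, the assignment $a$ is feasible for $\mathrm{LP}(y,S)$, and it fills every uncapped message. It uses only best messages, so $W(b,S)$ is optimal. ∎

### Proof of Lemma 3

(a) By Lemma 1, the segment from $y$ to $y'$ splits into finitely many pieces. On each piece one tree vector $u$ is optimal and the primal solution is affine. We compute its derivative in a coordinate $y_l$.

If $l$ is capped, the derivative is zero. Otherwise consider the path from $l$ to the ground. Shift each user $i$ on this path toward the adjacent path message nearer to $l$, at rate $u_l/\eta_i(u)$. The load of $l$ grows at rate $1$. Each intermediate uncapped message $k$ gains and loses load at the same rate $u_l/u_k$. By Lemma 1(b), this shift is the derivative.

Whether $y_l$ rises or falls, at most one user leaves message $j$. Because $\eta_i(u)\ge p_{i1}$, mass leaves at rate $p_{i1}u_l/\eta_i(u)\le\rho$. Sum over coordinates and integrate along the segment.

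(b) Suppose that $\tau=\max_kw_k/w'_k>1$, and let $A$ be the set of maximizers. Each $k\in A$ is uncapped under $w'$, so $x'$ fills it. If $x'_{ik}>0$ for some $k\in A$, then $\eta_i(w)=\tau\eta_i(w')$ and all best messages of $i$ under $w$ lie in $A$. Therefore
$$\sum_{k\in A}w_ky_k\ge\sum_i\eta_i(w)\sum_{k\in A}x_{ik}\ge\tau\sum_i\eta_i(w')\sum_{k\in A}x'_{ik}=\sum_{k\in A}w_ky'_k.$$
This contradicts $y<y'$. ∎

### Proof of Proposition 2

Consider a reservation cycle that starts with mass $Q>Q^*$. It leaves only the sets $R^{jk}$ and at most $m-1$ fractionally assigned users. Their mass is at most
$$m^2(\rho D+1)\le9m^3\rho\sqrt{\Lambda Q}\le\tfrac12\sqrt{QQ^*}.$$
After $s\ge1$ cycles, $q(S)/Q^*\le\frac12n^{2^{-s}}$. So there are at most $\kappa$ cycles.

Consider each state $(b,S)$ at which a reservation cycle or the closing phase starts. In such a state $b>4\Delta\mathbf 1$. Let $\mathcal G$ be the event that, at all these states, the auctions at $(b+4\sigma\Delta\mathbf1,S)$ for $\sigma\in\{-1,0,1\}$ satisfy
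$$\|\delta\|_1\le2\sqrt{\Lambda\max(q(S),Q^*)}.$$
Applying Lemma 2 conditionally on each history gives $P(\mathcal G^c)\le3(\kappa+1)n^{-4}\le n^{-2}$.

Assume $\mathcal G$, and consider one of these three auctions at the start of a reservation cycle with mass $Q$. By Lemma 2, its bid vector is optimal for some $\mathrm{LP}(y,S)$ with
$$\|y-b\|_1\le4(m-1)\Delta+2\sqrt{\Lambda Q}\le D.$$
Here we used $\Delta\le2\sqrt{\Lambda Q}$. By Lemma 4, every user contacted in the cycle is untied in this auction and receives the auction's message.

Remove these users and subtract their clicks from the auction's capacities. By Condition 3, the capacities remain positive. For $\sigma=-1$, this says that RC does not abort. All three clearing conditions persist, so by uniqueness the restricted pair is the auction at the new state. Induction proves (a), (b) and (c).

At the closing state, $\|\delta\|_1\le2\sqrt{\Lambda Q^*}=\Delta$. Thus $W^+$ is optimal for some capacities at least $b+3\Delta\mathbf1$, and $W^-$ for some capacities at most $b-3\Delta\mathbf1$. Lemma 3(b) gives (d). ∎

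### Proof of Lemma 5

By Lemma 3(b), $v^-\le v^+$. Suppose that $j^+(i)=k\ne l=j^-(i)$. Then
$$\frac{v^-_k}{v^-_l}\le\frac{p_{il}}{p_{ik}}\le\frac{v^+_k}{v^+_l},\tag{12}$$
and the tie-breaking rule makes one inequality strict. So $k$ precedes $l$ in Step 6. Consequently, all users with $j^+(i)=k$ are uncontacted when the turn of $k$ begins, and every user eventually receives $j^+(i)$ or $j^-(i)$.

Let $L^\pm_k=\sum_{i:j^\pm(i)=k}p_{ik}$. Fewer than $m$ users are tied, so for $k\ge2$,
$$L^\pm_k\le b_k\pm2\Delta+m,\qquad\text{and}\qquad L^\pm_k\ge b_k\pm2\Delta-m\ \text{ if }v^\pm_k<r_k.\tag{13}$$

By Lemma 2, both fixed assignments $j^\pm$ have $\|\delta\|_1\le\Delta$, except with probability $2n^{-4}$. When they do, (13) shows that Step 6(a) overfills no message. It also shows that every message uncapped under $v^+$ is filled by the end of its turn.

In Step 6(b), reveal the responses within a group one at a time. After the click that exhausts the capacity, the rest of the group has total probability at most $\theta$. The expected overflow from this step is thus at most $\theta$ per message.

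Let $N_k$ be the number of clicks on $k$ in the closing phase. The reward of the phase equals
$$\sum_{k\ge2}(r_k-v^+_k)\min(N_k,b_k)+\sum_kv^+_kN_k-\sum_{k\ge2}v^+_k(N_k-b_k)^+.$$
Put $B=\sum_{k\ge2}(r_k-v^+_k)b_k$. Then $B\le\rho n$, since the linear program fills every uncapped message. We bound the three sums in turn.

- The first has mean at least $B-2\rho n^{-3}$.
- The second has mean at least $v^+\cdot L^-$. Indeed, each message is chosen before its response is seen, and $j^+(i)$ is at least as good as $j^-(i)$ under $v^+$.
- The third has mean at most $m\rho\theta+2\rho n^{-3}$.

By (1), $F(b,S)\le B+v^+\cdot L^+$. Since $j^-$ assigns best messages under $v^-$, we have $v^-\cdot(L^+-L^-)\le0$. Hence
$$v^+\cdot(L^+-L^-)\le(v^+-v^-)\cdot(L^+-L^-)\le(4\Delta+2m)\|v^+-v^-\|_1.$$
The last step uses (13) and the fact that $v^+_k>v^-_k$ implies $v^-_k<r_k$. As $2m\le\Delta$, the reward bound follows.

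Finally, any two consecutive groups of one message have total probability greater than $\theta$. There are thus at most $m+2Q^*/\theta$ groups, and Step 6(a) adds $m$ cycles. ∎

### Proof of Lemma 6

Condition on all columns of $X$ except column $l$, which we call $\xi$. Write $\xi(T)=\sum_{i\in T}\xi_i$. Keep the other capacities fixed, and consider all vectors that clear for some value of $\xi$ and some capacity $\beta\ge1$ of message $l$.

Let $w$ and $w'$ be two such vectors with $w'\not\le w$. By Step 2 in the proof of Theorem 1, the message in (8) must be $l$, since all other columns and capacities agree. In particular $S_l(w)\subsetneq S_l(w')$. This cannot hold in both directions, so the vectors form a chain $w^1\le\dots\le w^J$.

For $j<J$, message $l$ is uncapped under $w^j$. The set $T_j$ of users assigned to it is contained in $S_l(w^{j'})$ for every $j'>j$. By Conditions 2 and 3, the vector that clears for $(\beta,\xi)$ has index at most $j$ exactly when $\xi(T_j)\ge\beta$. Therefore
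$$W(b+e_l,S)-W(b,S)=\sum_{j<J}(w^{j+1}-w^j)\,\mathbf 1\{\xi(T_j)=b_l\}.$$
The chain does not depend on $\xi$, and $\sum_j\|w^{j+1}-w^j\|_1\le m\rho$. It remains to show that $P(\xi(T)=\beta)\le\sqrt{2/((1-\bar p)\beta)}$ for each fixed set $T$.

If $\xi(T)$ has mean less than $\beta/2$, Chebyshev's inequality bounds this probability by $\min(1,2/\beta)\le\sqrt{2/\beta}$.

Otherwise its variance satisfies $\sigma^2\ge(1-\bar p)\beta/2$. Its characteristic function has modulus at most $\exp(-2\sigma^2u^2/\pi^2)$ for $|u|\le\pi$. Fourier inversion then bounds every point probability by $\sqrt{\pi/8}/\sigma\le1/\sigma$. ∎

### Proof of Theorem 3

Let $s=C\log t/t$, where $C$ is a large constant. For $k\ge2$ and each interval $I=(hs,(h+1)s)\subseteq[1,\rho]$ with $h$ an integer, consider the profiles satisfying
$$p_1\ge\bar p/2,\qquad p_1/p_k\in I,\qquad p_l<p_1/\rho\ \text{ for }l\ne1,k.\tag{14}$$
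This region has probability $\Omega(s)$, and there are $O(t)$ such regions. Also $Q^*=O(\log t)$, with a constant that does not depend on $C$.

Chernoff's bound and the Borel–Cantelli lemma give the following two properties, almost surely for all large $t$.

- Every region (14) contains users of total mass greater than $Q^*$.
- For all $k\ne l$ and every interval of length $2s$ in $[1/\rho,\rho]$, only $O(\log t)$ users have $p_{il}/p_{ik}$ in that interval.

For the second property, cover the interval by three closed grid intervals of length $s$, each of which has probability $O(s)$.

Fix such a pool, with $t$ large enough that $c_{\min}\ge8\Delta$, and assume $\mathcal G$. All clearing bids lie in $[1,\rho]$. Indeed, an uncapped message $k$ is best for some user $i$, so $W_kp_{ik}\ge p_{i1}\ge p_{ik}$.

Suppose that $W^+_k-W^-_k\ge2s$. Then $[W^-_k,W^+_k]$ contains one of the intervals $I$. Every user in the corresponding region (14) has unique best message $1$ under $W^-$ and unique best message $k$ under $W^+$. By Proposition 2(b), none of these users is contacted in the reservation phase. This is impossible, because the closing state has mass at most $Q^*$.

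Hence $\|W^+-W^-\|_\infty<2s$ on $\mathcal G$. By (4) and (6), the regret is at most
$$10m\Delta s+3\rho/n=O(\log^2t/t).$$

On $\mathcal G$, Proposition 2(d) shows that each interval in (12) lies in $[1/\rho,\rho]$ and has length at most $2s$. So Step 6(b) involves $O(\log t)$ users, and RC takes $O(\log t)$ cycles. Off $\mathcal G$, which has probability at most $n^{-2}$, it takes at most $\kappa+m+n$ cycles. ∎

### Proof of Theorem 4

Let $h=2K+2$ and $p=1/h$, so that $np=2c$. If the two messages get $N_1$ and $N_2$ clicks, the reward is
$$N_1+N_2+c-|N_2-c|.$$
Every policy therefore earns at most $3c-P(N_2\ne c)$ in expectation.

Consider the policy that sends message 2 to one user at a time until it is filled, and then sends message 1. By Chernoff's bound, it fails to fill message 2 with probability at most $e^{-c/4}$. So it earns at least $3c-ce^{-c/4}$. It suffices to prove that $P(N_2\ne c)\ge1/(11(K+1))$ for every policy with at most $K$ cycles.

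Since the users are identical, we may read the responses to each message from its own infinite Bernoulli sequence. Let $\tau_j$ be the position of the $j$th click in the sequence for message 2, with $\tau_0=0$. Condition on the policy's randomness, on the sequence for message 1, and on the sequence for message 2 through position $\tau_{c-1}$.

Call the cumulative number of message-2 sends at the end of a cycle an *endpoint*. Let $E$ be the set of at most $K$ endpoints that the policy would choose if no clicks followed position $\tau_{c-1}$.

If $N_2=c$, the first endpoint at or after $\tau_c$ lies in $[\tau_c,\tau_{c+1})$. It was chosen before the $c$th click was seen, so it belongs to $E$.

Cut the $h$ positions following $\tau_{c-1}$ after each element of $E$. This gives at most $K+1$ blocks, and $N_2\ne c$ whenever $\tau_c$ and $\tau_{c+1}$ fall in the same block. By the Cauchy–Schwarz inequality, the number of pairs of positions sharing a block is at least
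$$\frac12\Big(\frac{h^2}{K+1}-h\Big)=\frac h2.$$
Each such pair equals $(\tau_c,\tau_{c+1})$ with probability at least $p^2(1-p)^{h-2}\ge1/(eh^2)$. Hence
$$P(N_2\ne c)\ge\frac1{2eh}\ge\frac1{11(K+1)}.\qquad∎$$
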